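\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\rd}{{\rm d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent{\em Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\title{Heat flow from unitary dynamics: Gaussian lattice matrices
with vanishing row sums in nine or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be the symmetric matrix with vanishing row sums built from independent
standard Gaussian couplings on the nearest-neighbour bonds of a $d$-dimensional
torus of even side $L$. For $d\ge9$ we prove that, on lengths of order $L$ and
times of order $L^2$, the unitary group $e^{-itM}$ converges weakly and in
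probability to the heat semigroup, with a deterministic diffusion constant
$0<D<\infty$. No average over samples and no weak-coupling limit is taken.
Equivalently, the spectral density of a long plane wave in a typical sample
tends to a Lorentzian, and a network of lossless impedances with a vanishing
leak to ground responds like a homogeneous resistor.
\end{abstract}

\maketitle

Symmetric random matrices whose rows sum to zero describe linear systems with a
conservation law, such as networks of impedances and lattices of springs. For
Gaussian entries and large connectivity their mean eigenvalue density was found
by St\"aring, Mehlig, Fyodorov and Luck~\cite{smfl}. For full matrices a proof
was given in Ref.~\onlinecite{bdj}. That density does not feel the correlations
which the constraint creates between diagonal and off-diagonal entries.

Long waves do feel them, since the constant vector is an exact zero mode.
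Dykhne~\cite{dykhne} observed that an infinite random medium of lossless
inductors and capacitors can conduct like a resistor. The effect is attributed to
dense resonances~\cite{jl,fyo}. Effective-medium theories of lattices with
couplings of both signs likewise give a line width of order $k^2$ at wave number
$k$, and a related singularity in the eigenvalue density~\cite{mpv,te}. For
Cauchy couplings, Lloyd's identity~\cite{lloyd} shows that the {\em averaged}
propagator is exactly a heat semigroup. None of this says how one finite sample
behaves on the scale of its own size. Its dynamics is unitary, and the damping of
the average might only reflect dephasing between different samples.

Here we prove that in high dimensions the heat equation holds in the individual
sample. Classical homogenisation~\cite{pv,biskup} does not apply, because the
couplings have no sign; obstructions for sign-changing random media are discussed
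in Ref.~\onlinecite{dgj}. An observation time $L^2$ acts like a loss $L^{-2}$, so
the effective contrast is a power of the size. The high-contrast theory of
Ref.~\onlinecite{ak}, for definite coefficients, requires sizes quasi-polynomial
in the contrast. Our result also differs from quantum diffusion in the weakly
disordered Anderson model~\cite{esy,qd}. What diffuses here is the amplitude, not
its squared modulus, and there is no small parameter.

\medskip
{\em Formulation of the problem.}
Let $L$ be even and $N=L^d$. On the torus $(\mathbb Z/L\mathbb Z)^d$ put
\begin{equation}
(Mu)(x)=\sum_{y:\,|y-x|=1}J_{xy}\,[u(x)-u(y)],
\end{equation}
where the $J_{xy}=J_{yx}$ are independent standard Gaussian variables. Up to an
immaterial sign, this is the nearest-neighbour, $d$-dimensional version of the
banded ensemble of Ref.~\onlinecite{smfl}. For a function $f$ on
$\mathbb T^d=(\mathbb R/\mathbb Z)^d$ write $f_L(x)=N^{-1/2}f(x/L)$.

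\stmt{Theorem 1} {\em Let $d\ge9$. There is $D=D(d)\in(0,\infty)$ such that, for
all continuous $f,g$ on $\mathbb T^d$ and all $t_0<\infty$,
\begin{equation}
\sup_{|t|\le t_0}\Big|\langle g_L,e^{-iL^2tM}f_L\rangle
-\langle g,e^{D|t|\Delta}f\rangle_{L^2(\mathbb T^d)}\Big|\longrightarrow0
\end{equation}
in probability, as $L\to\infty$ through even values. For
$\xi\in2\pi\mathbb Z^d\setminus\{0\}$, the spectral measure of $L^2M$ in the plane
wave $N^{-1/2}e^{i\xi\cdot x/L}$ converges weakly, in probability, to the centred
Lorentzian of half-width $D|\xi|^2$.}

\medskip
Since the norm is conserved, the convergence cannot be strong: the missing norm
passes to shorter wavelengths. We shall prove the theorem in terms of the resolvent.

\stmt{Theorem 2} {\em Let $d\ge9$. There is $D=D(d)\in(0,\infty)$ with the
following property. Fix $\sigma>0$ and $\xi,\xi'\in2\pi\mathbb Z^d$, and put
$\eta=\sigma/L^2$, $f=N^{-1/2}e^{i\xi\cdot x/L}$, $g=N^{-1/2}e^{i\xi'\cdot x/L}$.
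Then, in mean square as $L\to\infty$ through even values,}
\begin{equation}\label{m}
m:=\eta\,\langle g,(M-i\eta)^{-1}f\rangle\longrightarrow
\delta_{\xi\xi'}\,\frac{i\sigma}{\sigma+D|\xi|^2}.
\end{equation}

To deduce Theorem 1, let $f$ be a trigonometric polynomial. By (\ref{m}), the
Stieltjes transform of the spectral measure of $L^2M$ in $f_L$ converges in
probability at each point $i\sigma$. The limit is the transform of a mixture of
Lorentzians with weights $|\hat f(\xi)|^2$ and half-widths $D|\xi|^2$, and this
mixture has the same total mass. Any subsequence has a further subsequence along
which the convergence is almost sure for all rational $\sigma>0$. Along it the
measures converge weakly, by Vitali's theorem, so their Fourier transforms
converge locally uniformly. Polarisation and uniform approximation give Theorem 1.

Theorem 2 is trivial if $\xi=0$ or $\xi'=0$, and we exclude these cases.

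\medskip
{\em Method.}
We join the Gaussian ensemble to an ensemble of lossy networks, for which
homogenisation is elementary. Along the path, couplings perform Brownian motions
in the lower half-plane. Since $m$ is holomorphic in the couplings, this motion
preserves its mean. The main step, Lemma 1, bounds the variance which the motion
creates, at a rate independent of the network. Free Brownian motions would end in
a law with Cauchy tails. To arrive at the Gaussian law we interrupt a few of them,
and Lemmas 2--4 show that this costs little.

Holomorphy in the disorder is Lloyd's idea~\cite{lloyd}. Treating losses as
channels of a scattering matrix goes back to B\"uttiker~\cite{butt}. Resolvent
martingales were used in Ref.~\onlinecite{vsw}, and controlling a martingale by a
special convex function is Burkholder's method~\cite{burk}.

Orient each bond away from its even endpoint, so that $M=\nabla^*J\nabla$. The
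$q=2d$ bonds at an even site form a {\em star}, and the stars partition the bonds.
Note that $\|\nabla\|^2\le2q$. From now on we allow complex couplings
$J_e=X_e-i\kappa_e$ with $\kappa_e\ge0$. The matrix $H=M-i\eta$ is complex
symmetric and $\|H^{-1}\|\le1/\eta$, so $|m|\le1$. Define
\begin{equation}
u=\sqrt\eta\,H^{-1}f,\quad F=\nabla u,\quad a=\sqrt\kappa\,F,\quad
p_e=|a_e|^2,\quad \cG=\nabla H^{-1}\nabla^* .
\end{equation}
Thus $p_e$ is the power absorbed in the bond $e$. A prime denotes the same
quantity for the source $\bar g$. With $\partial_c=\partial/\partial J_c$,
\begin{equation}\label{der}
\partial_cF_e=-\cG_{ec}F_c,\qquad \partial_cm=-F'_cF_c .
\end{equation}
The imaginary part of $\langle u,Hu\rangle$ gives
$\sum p_e+\eta\|u\|^2=\sqrt\eta\,\im\langle f,u\rangle$. Hence
\begin{equation}\label{energy}
\|F\|^2\le\frac{2q}{\eta},\qquad
\|a\|^2\le h\big(\sqrt\eta\langle f,u\rangle\big)\le\frac14,\qquad
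h(z):=\im z-|z|^2=\frac14-\Big|z-\frac i2\Big|^2 .
\end{equation}
If $g=f$, the symmetry of $H$ shows that both $\|a\|^2$ and $\|a'\|^2$ are at
most $h(m)$.

Put $Z=\sqrt\kappa\,\cG\sqrt\kappa$ and $S=1+2iZ$. The identity
$H^*-H=2i(\nabla^*\kappa\nabla+\eta)$ gives $S^*S=1-4\eta Y^*Y$, where
$Y=H^{-1}\nabla^*\sqrt\kappa$. Projecting a column of $Y$ on $g$, we obtain
\begin{equation}\label{unit}
\|Z\|\le1,\qquad S_{ec}=S_{ce},\qquad \sum_e|S_{ec}|^2\le1-4p'_c .
\end{equation}

Hyperbolic Brownian motion of $J_c$ has the generator
$\cL_c=\kappa_c^2(\partial_{X_c}^2+\partial_{\kappa_c}^2)
=4\kappa_c^2\partial_c\bar\partial_c$. It is a time change of planar Brownian
motion, and it tends to a real point as its time $\tau$ tends to infinity.

Fix $\alpha=1/100$ and a number $m_0$ with $|m_0|\le1$. Define
\begin{equation}\label{V}
V_\tau=|m-m_0|^2+\sum_e\phi_\tau(p_e),\qquad
\phi_\tau(p)=\frac{p^{1+\alpha}}{p^\alpha+\lambda_\tau^\alpha},\qquad
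\lambda_\tau=\frac{e^{(1+\alpha)\tau}}{N\eta^{\alpha}} .
\end{equation}
The sum measures the power absorbed in bonds where $p_e$ exceeds $\lambda_\tau$.

\stmt{Lemma 1} {\em If all $\kappa_e>0$, then for every set $\mathcal M$ of bonds}
\begin{equation}
\partial_\tau V_\tau+\sum_{c\in\mathcal M}\cL_cV_\tau\le\lambda_\tau^\alpha .
\end{equation}

\prf Write $\phi_\tau=\phi=p\psi$, $\vartheta=p\,\rd/\rd p$ and $B=p\phi'$. Then
$\vartheta\psi=\alpha\psi(1-\psi)\ge0$,
$|\vartheta^2\psi|\le\alpha\vartheta\psi$ and
$|\vartheta^3\psi|\le\alpha^2\vartheta\psi$. We have $\phi'=(1+\vartheta)\psi$,
$p\phi''=\vartheta(1+\vartheta)\psi$, $pB''=\vartheta(1+\vartheta)^2\psi$ and
$\partial_\tau\phi=-(1+\alpha)p\,\vartheta\psi$. Therefore, for $0<p\le1$,
\begin{equation}\label{phi}
0\le\phi'\le1,\qquad 0\le p^2\phi''\le-\partial_\tau\phi,\qquad B''\ge0,\qquad
p-B(p)\le p(1-\psi)\le\lambda_\tau^\alpha .
\end{equation}
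From (\ref{der}) and $\partial_c\kappa_c=i/2$ one computes
\[
2\kappa_c\partial_cp_e=i\,\bar a_eS_{ec}a_c,\qquad
\cL_cp_e=|S_{ec}|^2p_c-\delta_{ec}p_c,\qquad
\cL_c|m-m_0|^2=4p'_cp_c .
\]
The chain rule now gives
\[
\cL_cV_\tau=4p'_cp_c-B(p_c)+\sum_e|S_{ec}|^2\,p_cB'(p_e).
\]
Convexity of $B$ implies
$p_cB'(p_e)\le B(p_c)+p_eB'(p_e)-B(p_e)=B(p_c)+p_e^2\phi''(p_e)$. Using
(\ref{unit}) for both the columns and the rows of $S$, we find
\[
\sum_{c\in\mathcal M}\cL_cV_\tau\le\sum_{c\in\mathcal M}4p'_c\,[p_c-B(p_c)]
+\sum_ep_e^2\phi''(p_e).
\]
The claim follows from (\ref{phi}) and $\sum4p'_c\le1$.\fin

{\em Resetting a star.}
Fix the star at $x$ and all couplings outside it. Let $o=(-is,\dots,-is)$ with
$0<s\le1$, and let a superscript $o$ refer to the network in which this star has
the value $o$. Denote by $\beta,\beta'$ and $\cG^o_x$ the restrictions of
$F^o,F'^o$ and $\cG^o$ to the star. When the star has the value $J$, put
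\[
U=\operatorname{diag}(J_e+is),\qquad T=T(J)=U(1+\cG^o_xU)^{-1}.
\]
The inverse exists because $\det(1+\cG^o_xU)=\det H/\det H^o$. By the resolvent
identity, the restriction $F_x$ of $F$ to the star is $(1+\cG_x^oU)^{-1}\beta$, and
\begin{equation}\label{T}
F=F^o-\cG^o\,T\beta,\qquad m=m^o-\beta'^{\,\rm t}\,T\beta .
\end{equation}
Here vectors on the star are extended by zero. Until further notice, constants $C$
depend only on $d$.

\stmt{Lemma 2} {\em Let $w_e=(|J_e|+s)^2/\kappa_e$. For any $b\in\mathbb C^q$ put
$\Phi=(1+\cG^o_xU)^{-1}b$ and $\Xi=\|(|J|+s)\Phi\|$. Then
$\|Tb\|\le\Xi\le\|b\|\max_ew_e$. If $|J_c|\ge s$ for some bond $c$ of the star,
then also}
\begin{equation}\label{exempt}
\|T\|\le C\big(\eta+\max_{e\ne c}w_e\big).
\end{equation}

\prf The potential $v=-(H^o)^{-1}\nabla^*U\Phi$ has gradient $\Phi-b$ on the star.
The imaginary part of $\langle v,H^ov\rangle$ yields
$s\|\Phi-b\|^2+\eta|v(x)|^2\le\im\langle\Phi-b,U\Phi\rangle$, that is,
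\begin{equation}\label{loc}
\sum_e\kappa_e|\Phi_e|^2+s\|b\|^2+\eta|v(x)|^2
\le s\re\langle b,\Phi\rangle-\im\langle b,J\Phi\rangle\le\|b\|\,\Xi .
\end{equation}
Since $\Xi^2=\sum w_e\kappa_e|\Phi_e|^2$, the first claim follows. The equation for
$v$ at the centre of the star reads
$\sum_eJ_e\Phi_e=-is\sum_eb_e-i\eta v(x)$. Solve it for $J_c\Phi_c$, and use
(\ref{loc}) and $w_e\ge s$. This gives
$\Xi^2\le C(\eta+\max_{e\ne c}w_e)\|b\|\,\Xi$.\fin

Estimate (\ref{exempt}) expresses Kirchhoff's law: one large coupling in a star of
weak lossy bonds can carry little current.

Let $K$ be a finite positive measure on the values of a star, of total mass $|K|$.
Put $\|K\|_s=s^{-1}\sup\|\int T\,\rd K\|$, the supremum being over all couplings
outside the star. For a function $V$ of the couplings define
\begin{equation}
\cR V=\sum_{x\ {\rm even}}\int
\big[V(\hbox{star }x=o)-V(\hbox{star }x=J)\big]\,K(\rd J).
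\end{equation}

\stmt{Lemma 3} {\em Suppose that the stars are independent with a common law which
gives $o$ probability at least $\theta$. Then, for $V=V_\tau$ and for
$V=|m-m_0|^2$,}
\begin{equation}
\E\,\cR V\le\frac2\theta\big(|K|+\|K\|_s\big),\qquad
|\E\,\cR m|\le\frac{\|K\|_s}{\theta}\,\E\big(\|a\|\,\|a'\|\big).
\end{equation}

\prf The term with index $x$ does not depend on the actual value of that star. So
we may restrict the sum to those stars which equal $o$, and divide the expectation
by the probability of $o$. For these stars the superscript $o$ refers to the actual
network. Put $\mathsf T_x=s^{-1}\int T\,\rd K$. By (\ref{T}), the restricted sum for
$m$ is $\sum_xa_x'^{\,\rm t}\,\mathsf T_xa_x$. This proves the second bound.

For $V_\tau$, discard the nonnegative terms $\phi_\tau(p_e)$ of the star itself in
$V_\tau(\hbox{star }x=J)$. All other terms are convex functions of $m$ or of $a_e$,
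and we bound them below by their tangent planes at $o$. With
$b_e=\phi_\tau'(p_e)a_e$, the restricted sum is at most
\[
|K|\,\|a\|^2+2\re\Big[\overline{(m-m_0)}\sum_xa_x'^{\,\rm t}\,\mathsf T_xa_x
+\Big\langle b,Z\sum_x\mathsf T_xa_x\Big\rangle
-\sum_x\langle b_x,Z\,\mathsf T_xa_x\rangle\Big].
\]
The stars are disjoint, $\|Z\|\le1$, and $a,a',b$ have norm at most $1/2$. The last
display is therefore at most $|K|/4+2\|K\|_s$. For $|m-m_0|^2$ only the first term
in the bracket occurs.\fin

{\em A path of ensembles.}
We construct laws $\mu_\tau$, $\tau\ge0$, for one star. They do not depend on $L$,
and they converge to the law with the standard Gaussian density $\rho$ on
$\mathbb R^q$. We shall use the fact that, for real $Y$ and $R>0$, the functions
\begin{equation}\label{super}
v=\kappa^{1/2},\qquad v=\Big(\frac{\kappa}{|J-Y|}\Big)^{1/2},\qquad
v=\Big(\frac{2R\kappa}{|J^2-R^2|}\Big)^{1/2}
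\end{equation}
satisfy $\cL v\le-v/4$. This is immediate for the first. The second is
$\sin^{1/2}\varphi$ in polar coordinates about $Y$, and $\cL$ acts on functions of
the angle as $\sin^2\!\varphi\,\partial_\varphi^2$. The third is a M\"obius image of
the second. We write $P_\kappa(Y)=\kappa/[\pi(Y^2+\kappa^2)]$ for the Poisson kernel.

Let $s,\theta,\kappa_0\in(0,\frac12)$ be small, to be chosen in this order. For
$j\ge1$ put
\[
\gamma=\frac{\alpha}{5q},\qquad s_j=se^{-\gamma j},\qquad
\theta_j=\theta e^{-(1/4-\alpha)j},\qquad o_j=(-is_j,\dots,-is_j).
\]
The measure $\mu_\tau$ is the sum of three parts.

(i) {\em Batches.} At time $j$, mass $\theta_j$ is released from $o_j$. Its $q$
couplings perform independent hyperbolic Brownian motions. Each bond carries an
independent radius $R_e$, with a fixed smooth density supported in $[1,2]$. The star
is removed as soon as $|J_e|=R_e$ for some $e$. By reflection in the circle, the
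surviving mass converges to the density $\theta_j\nu_j^{\otimes q}$ on
$\mathbb R^q$, where
\[
\nu_j(Y)=\E_R\big[(P_{s_j}(Y)-P_{R^2/s_j}(Y))\,1_{|Y|<R}\big].
\]
This function is smooth, is supported in $[-2,2]$, and has $C^4$ norm at most
$Cs_j^{-5}$. Put $Q=\rho-\sum_j\theta_j\nu_j^{\otimes q}$. Given $s$, we take
$\theta$ so small that
\begin{equation}\label{Q}
\rho/2\le Q\le\rho,\qquad \partial_{X_e}^2Q\ge-4Q,\qquad
|\partial^kQ|\le C(1+|X|)^4\rho\quad(|k|\le4).
\end{equation}

(ii) {\em Background.} Start the diffusion with generator
$\kappa^2\partial_\kappa^2$ at $\kappa_0$, and kill it at rate $4\kappa^2$. Let
$\ell_\tau$ be its distribution at time $\tau$, multiplied by $e^{2\kappa_0}$. The
operator $\kappa^2(\partial_\kappa^2-4)$ annihilates $e^{-2\kappa}$. It has the
positive eigenfunction $\sqrt\kappa\,I_0(2\kappa)$, with eigenvalue $-1/4$, where
$I_0$ is the modified Bessel function. Hence
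\begin{equation}\label{ell}
\int e^{-2\kappa}\,\rd\ell_\tau=1,\qquad
\int\kappa^k\,\rd\ell_\tau\le C\sqrt{\kappa_0}\,e^{-\tau/4}
\quad(\tfrac12\le k\le4).
\end{equation}
In particular $\ell_\tau\to\delta_0$. The background is the measure
$Q(X)\,\rd X\,\ell_\tau^{\otimes q}(\rd\kappa)$. Integration by parts in $X$ shows
that it evolves by the generator $\sum_e\cL_e$, while mass is removed with the flux
\begin{equation}\label{K0}
\sum_e\kappa_e^2\,\big(4Q+\partial_{X_e}^2Q\big)\,\rd X\,
\ell_\tau^{\otimes q}(\rd\kappa)\ \ge0 .
\end{equation}

(iii) {\em Waiting stars.} Let $K_\tau\,\rd\tau$ be the total flux of removed stars
from (i) and (ii), and let $k_j=\int_{j-1}^j|K_\tau|\,\rd\tau$. Initially we place
mass $\theta_j-k_j$ at $o_j$. All mass removed during $[j-1,j)$ is reset to $o_j$.
The mass waiting there at time $j$ is thus $\theta_j$, and it forms the $j$th batch.

\stmt{Lemma 4} {\em Given $0<\varepsilon\le\frac12$, the parameters can be chosen so
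that there are numbers $\varepsilon_j>0$, with $\sum_j\varepsilon_j\le\varepsilon$,
for which $k_j\le\varepsilon_j\theta_j$ and}
\begin{equation}
\int_{j-1}^j\big(|K_\tau|+\|K_\tau\|_{s_j}\big)\,\rd\tau\le\varepsilon_j\theta_j
\qquad\hbox{whenever }\eta\le s_j .
\end{equation}

\prf Consider batch $n<j$. By the third function in (\ref{super}), a given bond $c$
reaches its circle during $[j-1,j)$ with probability at most
$C\sqrt{s_n}\,e^{-(j-n)/4}$. Given the hitting time, each other bond has,
independently, a subprobability law $\omega$ on the event that it has not yet
reached its own circle. Optional stopping shows that, when integrating $T$, we may
replace $\omega$ by $\delta_{-is_n}-\omega'$. Here $\omega'$ is dominated by the
harmonic measure of the semicircle in the half-disc, averaged over $R$.

That harmonic measure is the difference of the Poisson kernels of the disc at
$\mp is_n$, so its density in the polar angle $\varphi$ is at most
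$Cs_n|\sin\varphi|$. Thus $\int(1+w)\,\rd\omega'\le Cs_n$, while $w\le4s_n$ at the
point $-is_n$. By (\ref{exempt}), the integral of $T$ over the bonds other than $c$
has norm at most $C(\eta+s_n)$. This is at most $Cs_n$ when $\eta\le s_j$.

For the background, fix $\kappa$ and $e$, and let $\mathbf 1=(1,\dots,1)$. Put
\[
I(y)=\int T(X-i\kappa-iy\mathbf 1)\,\big(4Q+\partial_{X_e}^2Q\big)\,\rd X .
\]
By holomorphy, derivatives in $y$ can be transferred to $Q$. Lemma 2 and (\ref{Q})
then give $\|I^{(k)}(y)\|\le C(1+|\kappa|)^2/y$ for $0\le k\le2$ and $0<y\le1$.
Hence $I(0)=I(1)-I'(1)+\int_0^1yI''(y)\,\rd y$ has norm at most $C(1+|\kappa|)^2$.
By (\ref{ell}), both the mass of (\ref{K0}) and the integral of $T$ against it are
bounded by $C\sqrt{\kappa_0}\,e^{-\tau/4}$.

Adding the contributions, we see that $\varepsilon_j$ may be taken to be
\[
\frac{C}{\theta_j}\Big[\sum_{n<j}\theta_n\sqrt{s_n}\,\frac{s_n}{s_j}\,e^{-(j-n)/4}
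+\frac{\sqrt{\kappa_0}}{s_j}e^{-j/4}\Big]
\le C\sqrt s\,e^{-\gamma j/2}+\frac{C\sqrt{\kappa_0}}{s\theta}\,e^{-(\alpha-\gamma)j}.
\]
The bounds on the masses did not use $\eta\le s_j$. Choose $s$ small, then $\theta$
to satisfy (\ref{Q}), and then $\kappa_0$ small.\fin

We fix such parameters. Constants may now also depend on them and on $\sigma$, but
not on $L$ or $\tau$. The measure $\mu_\tau$ is positive, and it gives $o_j$ mass at
least $\theta_j/2$ during $[j-1,j)$. Its total mass is conserved, and it converges
weakly to the density $Q+\sum\theta_j\nu_j^{\otimes q}=\rho$. It is therefore a
probability measure.

Let $\E_\tau$ denote expectation for independent stars of law $\mu_\tau$. Call a bond
{\em moving} if its star belongs to (i) or (ii). It\^o's formula and the product rule
give, in integrated form,
\begin{equation}\label{evol}
\frac{\rd}{\rd\tau}\E_\tau V=\E_\tau\Big[\partial_\tau V
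+\sum_{c\ {\rm moving}}\cL_cV+\cR_\tau V\Big].
\end{equation}
For $\tau\in[j-1,j)$, the operator $\cR_\tau$ is formed with $K=K_\tau$ and $o=o_j$.
The formula applies to $m$, $|m-m_0|^2$ and $V_\tau$. Indeed, by
(\ref{der})--(\ref{unit}), these functions are $C^2$ and are bounded together with
their first two derivatives in the hyperbolic metric, for fixed $L$ and bounded $\tau$.

Lemma 1 is useful only while $\lambda_\tau\ll1$. The next lemma takes over from the time
\begin{equation}
\tau_1=\frac{1+2\alpha}{1/4-2\alpha}\,\log\frac1\eta .
\end{equation}

\stmt{Lemma 5} {\em For large $L$ and all $\tau\ge\tau_1$,}
\begin{equation}
\E_\tau\sum_{e\ {\rm moving}}p_e\le C\eta^{-1-\alpha}e^{-(1/4-2\alpha)\tau}.
\end{equation}

\prf We have $\im\cG_{cc}>0$ for every bond $c$. So, as a function of one coupling,
$F_e$ has the form $G(J)=(b_0+b_1J)/(J-\zeta)$ with $\im\zeta>0$. Every such function
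satisfies
\begin{equation}\label{mob}
|G(X-i\kappa)|^2\le C\int_{|Y-X|\le2}
\big[(1+\kappa)^2+P_\kappa(Y-X)\big]\,|G(Y)|^2\,\rd Y .
\end{equation}
To see this, translate so that $X=0$ and let $I=\int_{-2}^2|G|^2$. Then
$(|b_0|+|b_1|)^2\le C(1+|\zeta|)^2I$. If $|\zeta|\ge1$, use
$|i\kappa+\zeta|\ge|\zeta|$. If $|\zeta|<1$, then $|G(Y)|^2\le CI$ for $|Y|\ge2$, and
we bound $|G|^2$ by its Poisson integral.

Fix the couplings outside the star at $x$. Apply (\ref{mob}) to each of its $q$
couplings in turn, and integrate over the moving part of $\mu_\tau$. We claim that
\begin{equation}\label{real}
\int_{\rm moving}\ \sum_{e\ni x}p_e\,\rd\mu_\tau\le Ce^{-(1/4-2\alpha)\tau}
\int_{\mathbb R^q}\|F_x(Y)\|^2\,e^{2|Y|_1}\rho(Y)\,\rd Y .
\end{equation}
For the background this follows from (\ref{ell}), because
$Q(X)\le e^{2|Y|_1}\rho(Y)$ when $|Y-X|_\infty\le2$.

In batch $n\le\tau$ all couplings have modulus at most 2, so only $|Y|_\infty\le4$
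contributes. Dominate the surviving motions by free ones restricted to $|J|\le2$. The
Poisson kernel is positive and harmonic, so the bracket in (\ref{mob}) has mean at
most $C/s_n$. Multiplied by $\kappa$, the bracket is bounded by a constant times the
sum of the first two functions in (\ref{super}). That product thus has mean at most
$Ce^{-(\tau-n)/4}$. Finally,
\[
\sum_{n\le\tau}\theta_ns_n^{1-q}e^{-(\tau-n)/4}\le Ce^{-(1/4-2\alpha)\tau},
\]
which proves (\ref{real}).

Since $\|\cG\|\le2q/\eta$, the resolvent identity gives
$\|F_x(Y)\|\le C\|F_x(Y-i\kappa)\|$ whenever all $\kappa_e\le\eta$ on the star. By
(\ref{ell}), $\ell_\tau((0,\eta])\ge1/2$ for $\tau\ge\tau_1$ and large $L$. As
$\rho\le2Q$, the last integral in (\ref{real}) is at most
$C\int\|F_x\|^2e^{2|X_x|_1}\rd\mu_\tau$, where $X_x$ is the vector of real parts on
the star. Average over the other stars, sum over $x$, and use (\ref{energy}). The
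result is at most $C\eta^{-1}\E_\tau\max_xe^{2|X_x|_1}$. All moments of
$e^{2|X_x|_1}$ are bounded uniformly in $\tau$, so the expected maximum is
$O(N^{1/k})$ for every $k$. In particular it is at most $C\eta^{-\alpha}$.\fin

{\em The lossy network.}
The law $\mu_0$ is invariant under permutations of the $q$ bonds. The variable
$W=\max_e(1+|J_e|)^2/\kappa_e$ is square integrable under it, since
$\sum\theta_js_j^{-2}<\infty$. The following lemma adapts the classical corrector
argument~\cite{pv,biskup}.

\stmt{Lemma 6} {\em There is a number $A$ with $\im A<0$, depending only on $\mu_0$,
such that under $\E_0$
\begin{equation}\label{m0}
m\longrightarrow m_0:=\delta_{\xi\xi'}\,\frac{\sigma}{A|\xi|^2-i\sigma}
\end{equation}
in mean square. Moreover, the variables $Np_e$ are uniformly integrable.}

\prf Put $\hat F=\sqrt N F$. For an even site $y$, the pair $(J,\hat F)$ seen from
$y$ has the law of $(J,e^{i\xi\cdot y/L}\hat F)$. Consider the star at the origin and
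let $\mathcal E=N\sum_{e\ni0}p_e$. Then $\E_0\mathcal E\le1/2$ by (\ref{energy}). Use
the reference value $o=(-i,\dots,-i)$, and put $\hat\beta=\sqrt N\beta$. By
(\ref{unit}), $\|\cG_0^o\|\le1$, whence $\|\hat\beta\|^2\le4W\mathcal E$. Now
$\hat\beta$ is independent of the star. Together with Lemma 2 this gives
\begin{equation}\label{beta}
\|\hat\beta\|^2\le C\,\E_0[\mathcal E\mid\hbox{other stars}],\qquad
\|(1+|J|)\hat F_0\|\le W\|\hat\beta\| .
\end{equation}
Thus $(1+|J_e|)\hat F_e$ is bounded in mean square.

Realise all tori on one independent family of stars on $\mathbb Z^d$, using boxes
centred at the origin. Along a subsequence, $(1+|J_e|)\hat F_e$ converges weakly in
$L^2$ to some $(1+|J_e|)\Phi_e$ for every bond $e$, and
$\E_0\sqrt\eta\langle f,u\rangle$ converges to some $z$. Testing against bounded
functions of finitely many couplings shows that $\Phi$ is stationary under even
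shifts. It is curl-free. The field $J\Phi$ is divergence-free, because
$\nabla^*J\hat F=\sqrt N(\sqrt\eta f+i\eta u)$ has mean square $O(\eta)$ at each site.

Let $\mathbf v,\mathbf j\in\mathbb C^d$ be the means of $\Phi$ and $J\Phi$, taken in
the positive coordinate directions and averaged over the two sublattices. Pairing the
components of $\nabla u$ with $f$, and the equation $Hu=\sqrt\eta f$ with $f$, we
obtain in the limit
\begin{equation}\label{means}
\mathbf v=iz\,\xi/\sqrt\sigma,\qquad -i\,\xi\cdot\mathbf j/\sqrt\sigma-iz=1 .
\end{equation}
In an ergodic medium, centred stationary square-integrable curl-free fields are
orthogonal to divergence-free ones~\cite{biskup}. The mean of
$\sum_eJ_e|\Phi_e|^2$ per site is therefore $\bar{\mathbf v}\cdot\mathbf j$, so that
\begin{equation}\label{weyl}
\tfrac12\,\E_0\sum_{e\ni0}\kappa_e|\Phi_e|^2=-\im\,\bar{\mathbf v}\cdot\mathbf j .
\end{equation}

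Applied to differences, (\ref{weyl}) shows that for each $\mathbf v$ there is at most
one stationary curl-free $\Phi$ of mean $\mathbf v$ with $(1+|J|)\Phi\in L^2$ and
$\nabla^*J\Phi=0$. In particular $z\ne0$: otherwise $\Phi=0$, contradicting
(\ref{means}). So a solution exists for one nonzero $\mathbf v$. The symmetry group of
the cube preserves the ensemble and acts irreducibly on $\mathbb C^d$. Hence a solution
exists for every $\mathbf v$, and $\mathbf j=A\mathbf v$ with a scalar $A$. By
(\ref{weyl}), $\im A<0$. By (\ref{means}), $z=\sigma/(A|\xi|^2-i\sigma)$. The limits
therefore do not depend on the subsequence.

By (\ref{energy}) and concavity of $h$,
$\limsup\frac12\E_0\mathcal E\le h(z)=-|\mathbf v|^2\im A$. Comparison with
(\ref{weyl}) shows that $\sqrt\kappa\,\hat F$ converges strongly on the star. This
proves uniform integrability.

It remains to bound the variance. By (\ref{beta}), its analogue for $\bar g$, and
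independence, the variables $\Upsilon=W\|\hat\beta\|\,\|\hat\beta'\|$ are uniformly
integrable. The Efron--Stein inequality, (\ref{T}) and Lemma 2 give
\[
\operatorname{Var}m\le\frac N2\,\E_0|m-m^o|^2
\le\frac N2\,\E_0\min(2,\Upsilon/N)^2\longrightarrow0 .
\]
The mean of $m$ tends to $z$ if $\xi=\xi'$. Otherwise it vanishes for large $L$, by
translation invariance.\fin

{\em Proof of Theorem 2.}
Fix $\varepsilon$, and take $m_0$ in (\ref{V}) to be the number (\ref{m0}). Since
$\phi_0(p)\le p\min\{1,(Np\,\eta^\alpha)^\alpha\}$, Lemma 6 gives $\E_0V_0\to0$. Moreover
\begin{equation}\label{nine}
\lambda_{\tau_1}=\frac{\eta^{-r}}N,\qquad
r=\alpha+\frac{(1+\alpha)(1+2\alpha)}{1/4-2\alpha}<4.49 .
\end{equation}
As $N\ge L^9$, it follows that $\int_0^{\tau_1}\lambda_\tau^\alpha\,\rd\tau\to0$. Put
$\tau_2=\lceil10\log N\rceil$. For large $L$ we have $\tau_2>\tau_1$, and
$\eta\le s_j$ for all $j\le\tau_2$.

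Apply (\ref{evol}) to $V_\tau$ on $[0,\tau_1]$, and to the smaller quantity
$|m-m_0|^2$ on $[\tau_1,\infty)$. There are four contributions.
\begin{itemize}
\item Before $\tau_1$, the motion and the time dependence of $V_\tau$ contribute at
most $\int_0^{\tau_1}\lambda_\tau^\alpha\,\rd\tau$, by Lemma 1.
\item After $\tau_1$, the motion contributes at most $C\eta^\alpha$, by Lemma 5 and
$4p_c'p_c\le p_c$.
\item Before $\tau_2$, the resets contribute at most $4\varepsilon$, by Lemmas 3 and 4.
\item After $\tau_2$, the resets contribute at most $CN\sum_{j>\tau_2}\theta_j\to0$,
because $m$ is bounded.
\end{itemize}
The function $m$ is bounded and continuous up to real couplings. We may therefore let
$\tau\to\infty$ at fixed $L$. For the Gaussian ensemble this gives
\begin{equation}\label{almost}
\limsup_{L\to\infty}\E\,|m-m_0|^2\le4\varepsilon .
\end{equation}
The numbers $m_0=m_0(\varepsilon)$ are thus Cauchy as $\varepsilon\to0$, and $m$
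converges in mean square to their limit $m_*$.

We must still show that the corresponding coefficients $A=A(\varepsilon)$ converge to a
point of the open lower half-plane. Take $g=f$, fix one value of $\varepsilon$, and put
$z_\tau=\E_\tau m$. Holomorphy gives $\cL_cm=0$. By (\ref{evol}), Lemma 3 and concavity
of $h$,
\[
\Big|\frac{\rd}{\rd\tau}h(z_\tau)\Big|\le\Big|\frac{\rd z_\tau}{\rd\tau}\Big|
\le\frac{2\|K_\tau\|_{s_j}}{\theta_j}\,h(z_\tau),\qquad j-1\le\tau<j .
\]
Lemma 4 yields $h(z_{\tau_2})\ge e^{-2\varepsilon}h(z_0)$, and after $\tau_2$ the mean
changes by $o(1)$. Hence $h(m_*)\ge e^{-2\varepsilon}h(m_0)>0$.

The map $A\mapsto\sigma/(A|\xi|^2-i\sigma)$ is a homeomorphism of the open lower
half-plane onto the disc $\{h>0\}$. So $A(\varepsilon)$ converges to some $A_*$ with
$\im A_*<0$, and $A_*$ does not depend on $\sigma,\xi,\xi'$. Finally, the Gaussian
ensemble is invariant under $M\to-M$, which sends $m$ to $-\bar m$ when $g=f$. Thus
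$A_*=-iD$ with $0<D<\infty$, and (\ref{m}) follows.\fin

{\em Random impedance networks.}
Give the bond $e$ the admittance $iJ_e$, a capacitor or an inductor according to its
sign, and connect every site to ground through the conductance $\eta=\sigma/L^2$. An
injected current $f$ then produces the potential $(iM+\eta)^{-1}f$. For Gaussian $J_e$
and $d\ge9$, Theorem 2 says that the coarse-grained potential in a typical sample is
that of a homogeneous resistive medium of conductivity $D$ with the same leak. The
constant $D$ does not depend on the leak, although no bond dissipates anything. This is
Dykhne's effect in a single finite network.

The dimension entered only through (\ref{nine}). The exponent there is close to 4
because the threshold $\lambda_\tau$ grows at a rate close to 1, while the remaining
loss decays at a rate close to $1/4$. Counting the levels in a window of width $\eta$
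suggests that $N\eta\gg1$ should suffice, which would give every $d\ge3$. We have not
proved this. The argument also does not cover the binary couplings of
Refs.~\onlinecite{smfl} and~\onlinecite{jl}, since it uses a smooth density.

\end{document}
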